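# Near-Optimal Nonnegative Low Rank Tensor Approximation with Ranks Independent of the Tensor Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the approximation of a nonnegative tensor by an entrywise nonnegative tensor of Tucker rank $r$, with no sign constraints on the factors. The model is due to Jiang, Ng, Pan and Song, and the known guarantees for it are local. We give two algorithms with guarantees for every input. The first adds a rank-one term to the truncated higher-order SVD, and its error is within a size-independent factor of the optimum. The second is within a factor $1+\varepsilon$ of the optimum. For fixed order and accuracy, its output rank is $\exp(O(r\log r))$, whatever the size of the tensor. We also show that a large increase in rank is necessary. Under Feige's random 3SAT hypothesis, every polynomial-time algorithm for tensors of order at least three loses a power of $r$ in the error, even with output rank $\exp(c\sqrt r)$.

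## 1 Introduction

Videos, hyperspectral images and discretized probability densities are nonnegative arrays with several indices. They are often compressed by low rank approximation. The compression usually creates negative entries, which have no meaning as intensities or probabilities.

Let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_m}$ with $m\ge2$, and let $\mathbf A_k$ be its mode-$k$ unfolding. The Tucker rank of $\mathcal A$ is $(\operatorname{rank}\mathbf A_1,\dots,\operatorname{rank}\mathbf A_m)$. For $\mathbf r=(r_1,\dots,r_m)$, let $\mathtt T_{\mathbf r}$ be the set of tensors of Tucker rank at most $\mathbf r$. These are the tensors
$$
\mathcal X=\mathcal G\times_1\mathbf U_1\times_2\cdots\times_m\mathbf U_m,\qquad \mathcal G\in\mathbb R^{r_1\times\cdots\times r_m},\quad \mathbf U_k\in\mathbb R^{n_k\times r_k}.
$$
Let $\mathtt T^+_{\mathbf r}$ consist of the entrywise nonnegative members of $\mathtt T_{\mathbf r}$, and put
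$$
e_{\mathbf r}(\mathcal A)=\min_{\mathcal X\in\mathtt T_{\mathbf r}}\|\mathcal A-\mathcal X\|_F,\qquad
e^+_{\mathbf r}(\mathcal A)=\min_{\mathcal X\in\mathtt T^+_{\mathbf r}}\|\mathcal A-\mathcal X\|_F. \tag{1}
$$

Nonnegative Tucker decomposition [10] requires the core and all factors to be nonnegative. Jiang, Ng, Pan and Song [9] observed that this costs accuracy. Following the matrix case in [14], they proposed the second problem in (1), called nonnegative low rank tensor approximation (NLRT). They prescribe the ranks exactly, which can only increase the optimal value, so our upper bounds also apply to their benchmark.

The first problem in (1) has a classical approximate solution. The truncated higher-order SVD (HOSVD) $\mathcal H(\mathcal A)\in\mathtt T_{\mathbf r}$ projects each mode onto the leading $r_k$ left singular vectors of $\mathbf A_k$. By [4] and the Eckart–Young theorem,
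$$
\|\mathcal A-\mathcal H(\mathcal A)\|_F\le\sqrt m\,e_{\mathbf r}(\mathcal A). \tag{2}
$$

To our knowledge, no counterpart of (2) has been published for NLRT. In [9], alternating projections are analyzed locally, with convergence to a feasible point. Sultonov et al. [16] developed faster variants by sketching. Budzinskiy [2] proved that alternating projections started near a transversal intersection point have a quasi-optimal limit, with a constant that depends on the angle of intersection. Matveev and Tretyak [12] remove negative entries by adding a constant tensor, so a single negative entry raises all entries. Convex formulations for matrices are studied in [8, 18].

On the complexity side, Vandaele [17] proved that rank-two nonnegative matrix factorization is strongly NP-hard. This is NLRT with $m=2$ and $\mathbf r=(2,2)$. For nonnegative matrix factorization of fixed rank $r$, Arora et al. [1] obtain relative error $O(r^{1/4}\sqrt\delta)$ when the optimal relative error is $\delta$. This is not a bounded multiple of the optimum.

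### 1.1 Outline and Contributions

We ask how close a polynomial-time algorithm can come to $e^+_{\mathbf r}(\mathcal A)$ when its output must be exactly nonnegative and of Tucker rank at most $(R,\dots,R)$. For fixed $m$ and $\mathbf r=(r,\dots,r)$, the answers are as follows. None of the bounds depends on the dimensions or on a condition number.

| Output rank $R$ | Error divided by $e^+_{\mathbf r}(\mathcal A)$ | Result |
|---|---|---|
| $r+1$ | $O(r^{(m-1)/2})$ is attained | Theorem 1 |
| $r\le R\le\exp(c\sqrt r)$ | $c\,(r/\log R)^{\lfloor m/3\rfloor/2}$ is not attainable for $m\ge3$, under Feige's hypothesis | Theorem 3 |
| $(2r/\varepsilon)^{O(r)}$ | $1+\varepsilon$ is attained | Theorem 2 |

In Section 2, we show that the unfoldings do not control the NLRT error, and we present the two algorithms. Their errors are analyzed in Section 3. The lower bound is proved in Section 4, and Section 5 concludes the paper.

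## 2 Nonnegative Low Rank Tensor Approximation

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\mathbf i=(i_1,\dots,i_m)$, $N=n_1\cdots n_m$ and $r=\max_k r_k$. An integer subscript $s$ stands for $(s,\dots,s)$. Inequalities and absolute values are entrywise, and $\mathcal L_\pm=\max(\pm\mathcal L,0)$.

In operation counts, $m$, $r$ and $\varepsilon$ are fixed. We count real arithmetic operations and treat SVDs and roots of polynomials of degree $m$ as exact.

### 2.1 The Optimization Model

A *rank-one majorant* of a tensor $\mathcal Y$ is a tensor $a_1\otimes\cdots\otimes a_m\ge\mathcal Y$ with all $a_k\ge0$. The following leverage score estimate relates such majorants to the model.

**Lemma 1.** *If $\mathcal D\in\mathtt T_s$, then $|\mathcal D|$ has a rank-one majorant of norm at most $s^{(m-1)/2}\|\mathcal D\|$.*

*Proof.* For $k\ge2$, let the columns of $\mathbf U_k$ be an orthonormal basis of the range of $\mathbf D_k$, and let $a_k(i)$ be the norm of its $i$th row. Then $\|a_k\|^2\le s$. Let $a_1(i)$ be the norm of the slice of $\mathcal D$ with first index $i$, so that $\|a_1\|=\|\mathcal D\|$.

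This slice equals $\mathcal G_i\times_2\mathbf U_2\cdots\times_m\mathbf U_m$ with $\|\mathcal G_i\|=a_1(i)$. The Cauchy–Schwarz inequality gives $|\mathcal D_{\mathbf i}|\le\prod_k a_k(i_k)$. ∎

The proof of (2) combines good approximations of the separate unfoldings. The algorithm of [9] also works with unfoldings, so one may hope for a similar argument under the nonnegativity constraint. The next example rules this out for $m\ge3$.

**Proposition 1.** *For every $n$ there is a nonnegative $n\times\cdots\times n$ tensor $\mathcal A$ with $e_3(\mathcal A)\le\sqrt n$, each unfolding of which is within distance $n$ of a nonnegative matrix of rank at most three, such that*
$$
e_R^+(\mathcal A)\ge (R+3)^{-(m-1)/2}\,n^{m/2}-\sqrt n\qquad\text{for all }R.
$$

*Proof.* Put $\mathcal L_{\mathbf i}=\sum_{k\ge2}(i_k-i_1)^2-1$ and $\mathcal A=\mathcal L_+$. Every fiber of $\mathcal L$ is a quadratic polynomial in its index, so $\mathcal L\in\mathtt T_3$. Its only negative entries are the $n$ diagonal entries, which equal $-1$. Hence $\|\mathcal A-\mathcal L\|=\sqrt n$.

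Add $1$ to the $n$ mode-$k$ fibers of $\mathcal L$ that meet the diagonal. The result is nonnegative, has mode-$k$ rank at most three, and is within distance $n$ of $\mathcal A$.

If $\mathcal X\in\mathtt T_R^+$, then $\mathcal D=\mathcal X-\mathcal L\in\mathtt T_{R+3}$ is at least $1$ on the diagonal. By Hölder's inequality, every rank-one majorant of $|\mathcal D|$ satisfies
$$
n\le\sum_i\prod_k a_k(i)^{2/m}\le\prod_k\|a_k\|^{2/m}.
$$
Lemma 1 and the triangle inequality finish the proof. ∎

### 2.2 The Proposed Algorithms

Both algorithms compute an unconstrained approximation $\mathcal L$ and add a low rank tensor that dominates $\mathcal L_-$. The first adds a rank-one majorant found in one pass over the entries. The pass is an instance of the greedy covering method of Koufogiannakis and Young [11].

> **Algorithm 1 (rank-one correction).**
>
> **Input:** $\mathcal A\ge0$ and $\mathbf r$.
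>
> 1. Set $\mathcal L=\mathcal H(\mathcal A)$.
> 2. Set $w_k=0\in\mathbb R^{n_k}$ for all $k$. For each $\mathbf i$ in turn, find the least $t\ge0$ with $\prod_k(w_k(i_k)+t)\ge(\mathcal L_-)_{\mathbf i}^2$, and add $t$ to each of $w_1(i_1),\dots,w_m(i_m)$.
> 3. Set $a_k=\sqrt{w_k}$ entrywise and $\mathcal B=a_1\otimes\cdots\otimes a_m$.
>
> **Output:** $\mathcal X=\mathcal L+\mathcal B$.

The second algorithm uses $\mathcal B$ as a scale. The entrywise quotient $\mathcal L_-/\mathcal B$ takes values in $[0,1]$ and is the positive part of a low rank tensor. We will show that such a function is close to a step function lying above it, with a bounded number of steps. Given a partition of each index set, a *box* is a product of one class from each mode. Put
$$
\kappa=m^{m/2}(2r)^{(m-1)/2}.
$$

> **Algorithm 2 (blockwise correction).**
>
> **Input:** $\mathcal A\ge0$, $\mathbf r$ and $0<\varepsilon\le1$.
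>
> 1. Compute $\mathcal L\in\mathtt T_{\mathbf r}$ with $\|\mathcal A-\mathcal L\|\le(1+\varepsilon/4)e_{\mathbf r}(\mathcal A)$ by Lemma 3.
> 2. Compute $\mathcal B$ by steps 2–3 of Algorithm 1. If $\mathcal B=0$, return $\mathcal L$.
> 3. Let $I_k$ be the support of $a_k$. Partition the sets $I_k$ by Lemma 5, applied to $\mathcal F=-\mathcal L/\mathcal B$ on $\prod_k I_k$, with $\mu_k(i)=a_k(i)^2/\|a_k\|^2$ and $\xi=\varepsilon^2/(16\kappa^2)$.
> 4. On each box, let $\mathcal Z$ equal $\mathcal B$ times the maximum of $\mathcal L_-/\mathcal B$ over that box. Set $\mathcal Z=0$ outside $\prod_k I_k$.
>
> **Output:** $\mathcal X=\mathcal L+\mathcal Z$.

The correction $\mathcal Z$ is stored as one weight and one class label per index, together with one number per box. Its rank therefore affects only the size of a core and the length of the labels. Outside the cores, the output needs one more real number per index than $\mathcal L$ does.

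## 3 The Error Analysis

The main results on the two algorithms are the following.

**Theorem 1.** *For every $\mathcal A\ge0$, Algorithm 1 returns a nonnegative tensor of Tucker rank at most $(r_1+1,\dots,r_m+1)$ with*
$$
\|\mathcal A-\mathcal X\|\le3\sqrt m\,\kappa\,e^+_{\mathbf r}(\mathcal A).
$$
*Its cost is one truncated HOSVD and $O(N)$ further operations.*

**Theorem 2.** *There is an absolute constant $C$ such that, for every $\mathcal A\ge0$ and $0<\varepsilon\le1$, Algorithm 2 returns $\mathcal X\in\mathtt T_R^+$ with $R\le((mr)^m/\varepsilon)^{Cr}$ and*
$$
\|\mathcal A-\mathcal X\|\le e_{\mathbf r}(\mathcal A)+\varepsilon\,e^+_{\mathbf r}(\mathcal A)\le(1+\varepsilon)\,e^+_{\mathbf r}(\mathcal A). \tag{3}
$$
*Its cost is the SVDs of the $m$ unfoldings and an expected $O(N)$ further operations. It can also be implemented deterministically with polynomially many operations.*

The first inequality in (3) compares the output with the best *unconstrained* approximation. By Proposition 1, its term $\varepsilon e^+_{\mathbf r}(\mathcal A)$ cannot be replaced by a size-independent multiple of $e_{\mathbf r}(\mathcal A)$.

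Four lemmas are needed. The first bounds the majorant.

**Lemma 2.** *For every $\mathcal L\in\mathtt T_{\mathbf r}$, steps 2–3 of Algorithm 1 give $\mathcal B\ge\mathcal L_-$ with $\|\mathcal B\|\le\kappa\,e^+_{\mathbf r}(\mathcal L)$.*

*Proof.* The weights never decrease, so $\mathcal B\ge\mathcal L_-$.

Let $\mathcal X^*\in\mathtt T^+_{\mathbf r}$ be nearest to $\mathcal L$. Then $\mathcal L_-\le|\mathcal X^*-\mathcal L|$ and $\mathcal X^*-\mathcal L\in\mathtt T_{2r}$. By Lemma 1, $\mathcal L_-$ has a majorant $a_1^*\otimes\cdots\otimes a_m^*$ of norm $\beta\le(2r)^{(m-1)/2}e^+_{\mathbf r}(\mathcal L)$. If $\beta=0$, then $\mathcal B=0$. Otherwise, rescale the factors to have equal norms and put $w_k^*(i)=a_k^*(i)^2$. Consider the nondecreasing quantity
$$
\Phi=\sum_{k,i}\min\{w_k(i),w_k^*(i)\}\le m\beta^{2/m}.
$$

Just after an update at $\mathbf i$ with $t>0$, we have $\prod_k w_k(i_k)=(\mathcal L_-)^2_{\mathbf i}\le\prod_k w_k^*(i_k)$. So $w_k(i_k)\le w_k^*(i_k)$ for some $k$, and the update increased $\Phi$ by at least $t$. The sum $\tau$ of all increments is therefore at most $m\beta^{2/m}$. Since $\|a_k\|^2=\tau$ for every $k$, we get $\|\mathcal B\|=\tau^{m/2}\le m^{m/2}\beta$. ∎

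Relative-error algorithms without sign constraints are known; see Song, Woodruff and Zhong [15]. We include a short version suited to our purpose. The reduction to the leading singular vectors follows an idea of Feldman, Schmidt and Sohler [6].

**Lemma 3.** *Let $0<\eta\le1$ be fixed. From the SVDs of the unfoldings one can compute, in $O(N)$ operations, a tensor $\mathcal L\in\mathtt T_{\mathbf r}$ with $\|\mathcal A-\mathcal L\|\le(1+\eta)e_{\mathbf r}(\mathcal A)$.*

*Proof.* Let $\mathcal Y$ attain $e=e_{\mathbf r}(\mathcal A)$, and put $s=\lceil mr/\eta\rceil$. Let $P_k$ project mode $k$ onto the leading $\min(n_k,r_k+s)$ left singular vectors of $\mathbf A_k$. Put $P=P_1\cdots P_m$ and $Q_k=P_1\cdots P_{k-1}(I-P_k)$. The projectors $P,Q_1,\dots,Q_m$ are mutually orthogonal and sum to $I$.

Since $\sum_{j>r_k}\sigma_j(\mathbf A_k)^2\le e^2$, the mode-$k$ unfolding of $Q_k\mathcal A$ has spectral norm at most $e/\sqrt s$. That of $Q_k\mathcal Y$ has rank at most $r$. The Eckart–Young theorem gives $\|Q_k(\mathcal A-\mathcal Y)\|^2\ge\|Q_k\mathcal A\|^2-re^2/s$. Hence
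$$
\|\mathcal A-P\mathcal Y\|^2=\|P(\mathcal A-\mathcal Y)\|^2+\sum_k\|Q_k\mathcal A\|^2\le(1+\eta)e^2.
$$

Put $h=\|\mathcal A-\mathcal H(\mathcal A)\|$, so that $e\le h\le\sqrt m\,e$. If $h=0$, return $\mathcal A$. Otherwise, identify the range of $P$ with a space of tensors having at most $(r+s)^m$ entries. In this space take an $\eta h/(4m)$-net of the ball of radius $h$ about $P\mathcal A$. A grid provides such a net whose size depends only on $m,r,\eta$. Apply $\mathcal H$ in this space to each net point, and return the result nearest to $P\mathcal A$. It is also the result nearest to $\mathcal A$.

The ball contains $P\mathcal Y\in\mathtt T_{\mathbf r}$. For a net point $\mathcal W$ nearest to $P\mathcal Y$, (2) gives
$$
\|\mathcal H(\mathcal W)-P\mathcal Y\|\le(1+\sqrt m)\frac{\eta h}{4m}\le\frac{\eta e}{2}.
$$
Together with $\|\mathcal A-P\mathcal Y\|\le(1+\eta/2)e$, this proves the claim. ∎

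An affine function *crosses* a finite set if it takes both a positive and a negative value on it. The next lemma is Clarkson's random sampling construction [3]. We give the proof because the dependence on $r$ matters here.

**Lemma 4.** *Let $u_1,\dots,u_n\in\mathbb R^r$, and let $\gamma$ be a finitely supported distribution on affine functions on $\mathbb R^r$. Fix an integer $q\ge2$ and put $z=4r(r+1)q$. From $z^2$ independent samples of $\gamma$ one can compute, in $O(n)$ operations, sets $V_1,\dots,V_n$ of at most $r+1$ points each such that:*

1. *$u_i\in\operatorname{conv}V_i$ for all $i$;*
2. *at most $(3z)^{2r}$ distinct sets occur;*
3. *with probability at least $1-1/q$, every $V_i$ is crossed with $\gamma$-probability at most $1/q$.*

*Proof.* Enclose the points in an $r$-dimensional simplex. Its facet hyperplanes and the zero sets of the nonconstant samples give $M\le2z^2$ hyperplanes. They subdivide the simplex into a polytopal complex. Let $v(F)$ be the lexicographically least vertex of a face $F$.

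Given $u_i$, let $F_0$ be the face containing it in its relative interior. Unless $F_0$ is a vertex, extend the ray from $v(F_0)$ through $u_i$ to the relative boundary of $F_0$, and repeat with the point reached. This gives a chain $F_0\supsetneq\cdots\supsetneq F_j$ ending in a vertex. Put $V_i=\{v(F_0),\dots,v(F_j)\}$. Property 1 holds by construction. Since $V_i\subset F_0$, no sample crosses $V_i$.

Every chain is contained in a complete flag $G_0\subset\cdots\subset G_r$ with $\dim G_j=j$. The affine hull of $G_{j-1}$ is that of $G_j$ intersected with one of the hyperplanes, so there are at most $M^r$ sequences of affine hulls. Given the hulls, $G_0$ is determined, and each $G_{j-1}$ leaves at most two choices for $G_j$. Each flag has $2^r$ subchains containing $G_0$. Thus there are at most $(4M)^r\le(3z)^{2r}$ chains, which proves property 2.

Each vertex is the intersection of $r$ hyperplanes. So $V_i$ is specified by a list of $b=r(r+1)$ sample numbers or facets, with repetitions allowed. Fix a list and condition on the samples it names. If it defines a set crossed with probability greater than $1/q$, the chance that no other sample crosses this set is at most $\exp(-(z^2-b)/q)$. Since $z\ge16$ and $z^2/q=4bz$, a union bound shows that property 3 fails with probability at most
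$$
(2z^2)^b\exp\bigl(-(z^2-b)/q\bigr)\le\exp(bz-4bz+b)\le1/q.\qquad∎
$$

We now apply this construction to one mode after another. The result is a weighted, one-sided analogue of the semialgebraic regularity lemma of Fox, Pach and Suk [7]. Put $\phi(t)=\min\{1,\max\{t,0\}\}$.

**Lemma 5.** *Let $\mathcal F\in\mathtt T_r$ be given in Tucker form on $I_1\times\cdots\times I_m$, and put $f=\phi(\mathcal F)$. Let $\mu=\mu_1\times\cdots\times\mu_m$ be a product probability measure. Fix $0<\xi\le1$ and put $q=\lceil2(r+1)^m/\xi\rceil$. One can partition each $I_k$ into at most*
$$
K=(12r(r+1)q)^{2r}
$$
*classes so that the boxwise maximum $\bar f$ of $f$ satisfies $\mathbb E_\mu(\bar f-f)\le\xi$. This takes an expected $O(N)$ operations, or polynomially many deterministic operations.*

*Proof.* Write $\mathcal F_{\mathbf i}=G(u^1_{i_1},\dots,u^m_{i_m})$ with $G$ multilinear on $(\mathbb R^r)^m$. Suppose that sets $V^l_i$ have been chosen for the modes $l<k$. Define a random affine function
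$$
u\longmapsto G(v_1,\dots,v_{k-1},u,u^{k+1}_{i_{k+1}},\dots,u^m_{i_m})-\theta
$$
as follows. Draw $i_l\sim\mu_l$ independently for $l\ne k$. Then draw $v_l$ uniformly from $V^l_{i_l}$ for $l<k$, and $\theta$ uniformly from $\{0,1/q,\dots,(q-1)/q\}$. Apply Lemma 4 to this distribution and the points $u_i^k$ to obtain the sets $V_i^k$. Partition $I_k$ according to the value of $V_i^k$. There are at most $K$ classes.

With probability at least $1-m/q\ge1/2$, property 3 holds in all $m$ applications. Assume that it does, and define
$$
f_k(\mathbf i)=\max_{v_l\in V^l_{i_l},\ l\le k}\phi\bigl(G(v_1,\dots,v_k,u^{k+1}_{i_{k+1}},\dots,u^m_{i_m})\bigr).
$$
Multilinearity, property 1 and the monotonicity of $\phi$ give $f=f_0\le f_1\le\cdots\le f_m$. The function $f_m$ is constant on boxes, so $\bar f\le f_m$.

For a linear function $g$ and a finite set $V$, let $\operatorname{osc}_V g=\max_V\phi(g)-\min_V\phi(g)$. The function $g-\theta$ crosses $V$ whenever $\min_V\phi(g)<\theta<\max_V\phi(g)$. Counting grid points in this interval gives
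$$
\operatorname{osc}_V g\le\Pr_\theta[g-\theta\text{ crosses }V]+1/q. \tag{4}
$$
Since $u^k_{i_k}\in\operatorname{conv}V^k_{i_k}$, we also have
$$
f_k(\mathbf i)-f_{k-1}(\mathbf i)\le\sum_{v_l\in V^l_{i_l},\ l<k}\operatorname{osc}_{V^k_{i_k}}G(v_1,\dots,v_{k-1},\,\cdot\,,u^{k+1}_{i_{k+1}},\dots,u^m_{i_m}).
$$
The sum has at most $(r+1)^{k-1}$ terms. Fix $i_k$ and average over the other indices. By (4) and property 3, the average is at most $2(r+1)^{k-1}/q$. Summing over $k$ yields $\mathbb E_\mu(\bar f-f)\le2(r+1)^m/q\le\xi$.

One trial, including a check of this last inequality, costs $O(N)$ operations. We repeat until the check succeeds. A trial uses a fixed number of samples, each from a set of size $O(N)$, so one may instead enumerate all trials in polynomial time. ∎

*Proof of Theorem 1.* By Lemma 2, $\mathcal X=\mathcal L+\mathcal B\ge0$. Adding $\mathcal B$ increases each rank by at most one. By (2), $e^+_{\mathbf r}(\mathcal L)\le(1+\sqrt m)e^+_{\mathbf r}(\mathcal A)$. Therefore
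$$
\|\mathcal A-\mathcal X\|\le\bigl(\sqrt m+\kappa(1+\sqrt m)\bigr)e^+_{\mathbf r}(\mathcal A)\le3\sqrt m\,\kappa\,e^+_{\mathbf r}(\mathcal A).
$$
Step 2 visits each entry once. ∎

*Proof of Theorem 2.* If $\mathcal B=0$, then $\mathcal L\ge0$ and step 1 gives the result. Assume $\mathcal B\ne0$. Step 1 gives $e^+_{\mathbf r}(\mathcal L)\le3e^+_{\mathbf r}(\mathcal A)$, so $\|\mathcal B\|\le3\kappa e^+_{\mathbf r}(\mathcal A)$ by Lemma 2.

Division by $\mathcal B$ rescales the rows of the Tucker factors, so $\mathcal F\in\mathtt T_r$. Since $\mathcal L_-\le\mathcal B$, on $\prod_k I_k$ we have $\mathcal L_-=\mathcal Bf$ and $\mathcal Z=\mathcal B\bar f$ entrywise. Elsewhere both tensors vanish. Thus $\mathcal X-\mathcal L_+=\mathcal Z-\mathcal L_-\ge0$, and in particular $\mathcal X\ge0$. As $0\le\bar f-f\le1$,
$$
\|\mathcal X-\mathcal L_+\|^2=\|\mathcal B\|^2\,\mathbb E_\mu(\bar f-f)^2\le\xi\|\mathcal B\|^2\le\bigl(\tfrac34\varepsilon\,e^+_{\mathbf r}(\mathcal A)\bigr)^2.
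$$
Because $\mathcal A\ge0$,
$$
\|\mathcal A-\mathcal L_+\|\le\|\mathcal A-\mathcal L\|\le e_{\mathbf r}(\mathcal A)+\tfrac14\varepsilon\,e^+_{\mathbf r}(\mathcal A).
$$
The triangle inequality gives (3).

Each mode-$k$ fiber of $\mathcal Z$ is a combination of the restrictions of $a_k$ to the classes. Hence $\mathcal X\in\mathtt T^+_{r+K}$. Here $q\le33(r+1)^m\kappa^2/\varepsilon^2$, which gives the stated bound on $R=r+K$. The operation counts follow from Lemmas 3 and 5. ∎

## 4 The Hardness Analysis

Theorem 2 uses far more rank than Theorem 1. We show that no moderate increase can remove the polynomial loss in Theorem 1.

A random 3CNF formula on $n$ variables with density $\Delta$ consists of $\Delta n$ independent clauses, each a uniformly random ordered triple of literals. We use Hypothesis 1 of Feige [5].

**Feige's hypothesis.** *However large the constant $\Delta$ is, no polynomial-time algorithm rejects most formulas of density $\Delta$ while never rejecting a satisfiable formula.*

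Requiring distinct variables in each clause amounts to conditioning on an event whose probability is bounded below. It does not affect the statements below that hold with probability $1-o(1)$.

**Theorem 3.** *Assume Feige's hypothesis. For every $m\ge3$ there is $c_m>0$ with the following property. Fix integers $2\le r\le R\le\exp(c_m\sqrt r)$. No polynomial-time algorithm returns, for every nonnegative rational tensor $\mathcal A$ of order $m$, a tensor $\mathcal X\in\mathtt T_R^+$ with*
$$
\|\mathcal A-\mathcal X\|\le c_m\Bigl(\frac r{\log R}\Bigr)^{\lfloor m/3\rfloor/2}e_r^+(\mathcal A).
$$

The proof encodes a formula in the set of negative entries of a low rank tensor. A satisfying assignment provides a small correction of these entries. For a random formula, the negative entries are spread so evenly that every correction of rank $O(R)$ is large.

In this section $\mathbb E$ denotes the uniform average. For a nonnegative function $\lambda$ on a product of finite sets, put
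$$
\operatorname{disc}\lambda=\max\Bigl|\mathbb E\,(\lambda-1)\prod_k f_k\Bigr|,
$$
where $f_k$ ranges over the functions from the $k$th set to $[-1,1]$. For a nonempty multiset $H$, $\operatorname{disc}H$ refers to the density of the uniform distribution on $H$. The identity $\lambda\lambda'-1=(\lambda-1)\lambda'+(\lambda'-1)$ gives, on fixing the variables of one factor at a time,
$$
1+\operatorname{disc}(\lambda\otimes\lambda')\le(1+\operatorname{disc}\lambda)(1+\operatorname{disc}\lambda'). \tag{5}
$$
This holds whether the modes of the two factors are merged in pairs or kept separate.

A set $H$ of triples is *determined by pairs* if $(u,v,w)\in H$ whenever $H$ contains triples of all three forms $(u,v,\cdot)$, $(\cdot,v,w)$ and $(u,\cdot,w)$. Its *degree* is the largest number of its triples sharing an entry in a given position.

**Lemma 6.** *Let $0<\delta<1/10$ and $\Delta=\lceil10/\delta^2\rceil$. From any formula of density $\Delta$ one can select in polynomial time a set $H$ of clauses that is determined by pairs and has degree at most $\Delta/\delta$. For a random formula, with probability $1-o(1)$, $H$ is nonempty and $\operatorname{disc}H\le11\delta$.*

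*Proof.* Call three distinct clauses of the forms $(u,v,\cdot)$, $(\cdot,v,w)$, $(u,\cdot,w)$ a triangle. Delete all repeated clauses and all clauses in triangles. Also delete every clause containing a literal that occurs more than $\Delta/\delta$ times in that position. The remaining set has the first two properties.

The maximum defining the discrepancy is attained at sign functions, and there are $2^{6n}$ triples of them. By Hoeffding's inequality, the original clauses have discrepancy at most $\delta$, except with probability $2^{6n+1}e^{-5n}$.

In each position, the literals occurring too often form a fraction at most $\delta/2$ of all literals. By the discrepancy bound, they meet a fraction at most $3\delta/2$ of the clauses. The expected number of repetitions and triangles is $O(\Delta^3)$. Thus, with probability $1-o(1)$, at most a fraction $5\delta$ of the clauses is deleted. This changes their distribution by at most $10\delta$ in $\ell_1$ norm. ∎

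The next lemma supplies a relation with exponentially small discrepancy that is a union of only $O(d)$ level sets of an inner product in $\mathbb R^d$. We use the large sieve inequality [13]: if real numbers $\alpha_j$ have pairwise distances at least $\eta$ modulo one, then
$$
\sum_j\Bigl|\sum_{y=0}^{W-1}g_ye^{2\pi\mathrm i\alpha_jy}\Bigr|^2\le(W+\eta^{-1})\sum_y|g_y|^2. \tag{6}
$$

**Lemma 7.** *Let $p\ge19$ be prime, $W=\lceil\sqrt{18p}\rceil$, $d\ge6$ and $\Omega=\{0,\dots,W-1\}^d$. For every integer $\theta$, the function $p\,\mathbf 1[\langle x,y\rangle\equiv\theta\pmod p]$ on $\Omega\times\Omega$ has discrepancy at most $2^{8-d}$.*

*Proof.* For $1\le a<p$, let $\beta_a$ be $1/W$ times the spectral norm of the matrix $(e^{2\pi\mathrm i axy/p})_{0\le x,y<W}$. Expanding the indicator in characters modulo $p$ and taking Kronecker powers bounds the discrepancy by $\sum_a\beta_a^d$. Put
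$$
\Lambda_a=\{(h,z)\in\mathbb Z^2:\ z\equiv ah \ (\mathrm{mod}\ p),\ |h|<W,\ |z|<p/(2W)\}.
$$
Each of the points $ax/p$, $0\le x<W$, is at distance less than $1/(2W)$ modulo one from at most $|\Lambda_a|-1$ others. Greedy coloring splits them into at most $|\Lambda_a|$ classes, each $1/(2W)$-separated. Applying (6) to each class gives $\beta_a^2\le3|\Lambda_a|/W$. In particular, $\beta_a^2\le3/W$ if $\Lambda_a=\{0\}$.

Suppose $\Lambda_a\ne\{0\}$. The determinant of two of its elements is divisible by $p$ and has absolute value less than $p$, so it vanishes. Hence $\Lambda_a$ consists of integer multiples of a single element $(h_a,z_a)$. Both coordinates are nonzero because $W\le p$, and we take $h_a>0$. This pair determines $a$.

Put $s_a=\max\{h_a,36|z_a|\}\ge36$. Since $p/(2W)\le W/36$, at most $W/s_a$ positive multiples lie in $\Lambda_a$. At least one does, so $|\Lambda_a|\le3W/s_a$ and $\beta_a^2\le9/s_a$.

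In both cases $\beta_a\le1/2$. For every $s$, at most $s^2/18$ values of $a$ have $s_a\le s$. Consequently,
$$
\sum_a\beta_a^6\le\frac{27p}{W^3}+729\int_{36}^\infty\frac3{s^4}\cdot\frac{s^2}{18}\,ds\le\frac3{2W}+\frac{27}8<4.
$$
It follows that $\sum_a\beta_a^d\le4\cdot2^{6-d}$. ∎

*Proof of Theorem 3.* Let $t=\lfloor m/3\rfloor$. By appending modes of size one, it suffices to treat $m=3t$. Put
$$
\zeta=(8mR^2)^{-m},\qquad d=8+\lceil\log_2(4t/\zeta)\rceil,\qquad J=18d,\qquad\rho=\binom{d+4}2.
$$
Then $9\le d\le C_m\log R$ for a constant $C_m$. If $c_m$ is small enough, then $\rho\le d^2\le r/2$. Put $\ell=r-\rho\ge r/2$, and choose $0<\delta<1/10$ with $(1+11\delta)^\ell\le1+\zeta/(4t)$. All these numbers are independent of $n$.

*Step 1: encoding the formula.* Given a formula of density $\Delta=\lceil10/\delta^2\rceil$, obtain $H$ from Lemma 6. Let $U$ be the set of $\ell$-tuples of literals, and put
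$$
E=\{(u,v,w)\in U^3:\ (u_s,v_s,w_s)\in H\text{ for }s=1,\dots,\ell\}.
$$
This set is determined by pairs and has degree at most $D=\lceil\Delta/\delta\rceil^\ell$.

Label the first $3|U|$ primes as $Q_u,Q'_v,Q''_w$ for $u,v,w\in U$, and let $Q$ be the largest. Define
$$
b_v=\prod_{u:\,(u,v,\cdot)\in E}Q_u,\qquad b'_w=\prod_{v:\,(\cdot,v,w)\in E}Q'_v,\qquad b''_u=\prod_{w:\,(u,\cdot,w)\in E}Q''_w,
$$
and
$$
\Theta(u,v,w)=\frac{b_v}{Q_u}+\frac{b'_w}{Q'_v}+\frac{b''_u}{Q''_w}.
$$
The denominators are distinct primes, so $\Theta$ is an integer exactly when all three fractions are. As $E$ is determined by pairs, this happens exactly when $(u,v,w)\in E$. Otherwise $\Theta$ is at distance at least $Q^{-3}$ from $\mathbb Z$. Let $p$ be the least prime exceeding $\max\{18,3Q^D\}$. Then $0<\Theta<p$.

*Step 2: the tensor.* Take $\Omega$ from Lemma 7. On three modes indexed by $(u,x)\in U\times\Omega$, $(v,y)\in U\times\Omega$ and $(w,j)\in U\times\{0,\dots,J-1\}$, define
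$$
\Psi=\langle x,y\rangle-jp-\Theta(u,v,w).
$$
Each entry is either zero or at least $Q^{-3}$ in absolute value. Zeros occur only when $(u,v,w)\in E$.

Take copies $\Psi_1,\dots,\Psi_t$ on disjoint triples of modes, and let $S$ be their common zero set. Put
$$
\mathcal L=(7^t+1)Q^6\sum_{\tau=1}^t\Psi_\tau^2-1,\qquad\mathcal A=\mathcal L+\mathbf 1_S.
$$
Then $\mathcal L=-1$ on $S$ and $\mathcal L\ge7^t$ elsewhere, so $\mathcal A\ge0$. Since $D$ is constant, $p$ and the number $N$ of entries are polynomial in $n$. The tensor $\mathcal A$ is rational and computable in polynomial time.

As a function of $(u,x)$, $\Psi$ lies in the span of the $d+3$ functions $1,x_1,\dots,x_d,1/Q_u,b''_u$. In the other two modes, we use $1,y_1,\dots,y_d,b_v,1/Q'_v$ and $1,j,b'_w,1/Q''_w$. Taking pairwise products shows that the fibers of $\mathcal L$ in each mode lie in a space of dimension at most $\rho$ that contains the constants.

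*Step 3: satisfiable formulas.* Fix a satisfying assignment. Let $\sigma$ be the indicator of the false literals, and put
$$
\psi_s=1-8\sigma(u_s)\sigma(v_s)\sigma(w_s),\qquad\mathcal Z_0=\frac{7+\psi_1+\cdots+\psi_\ell}{7+\ell}.
$$
Then $|\mathcal Z_0|\le7$, and $\mathcal Z_0=1$ whenever $(u,v,w)\in E$. Under the uniform measure the $\psi_s$ are independent, with mean $0$ and variance $7$. Thus $\mathbb E\mathcal Z_0^2=7/(7+\ell)\le14/r$.

Let $\mathcal Z$ be the tensor product of $t$ copies of $\mathcal Z_0$. It equals $1$ on $S$ and satisfies $|\mathcal Z|\le7^t$, so $\mathcal L+\mathcal Z\ge0$. In each mode, its fibers lie in the span of the constants and $\ell$ further functions. Hence $\mathcal L+\mathcal Z\in\mathtt T^+_{\rho+\ell}=\mathtt T_r^+$, and
$$
e_r^+(\mathcal A)^2\le\|\mathcal Z-\mathbf 1_S\|^2\le\|\mathcal Z\|^2\le N(14/r)^t. \tag{7}
$$

*Step 4: random formulas.* By Lemma 6 and (5), with probability $1-o(1)$ the density $h$ of the uniform distribution on $E$ has discrepancy at most $\zeta/(4t)$. Assume this, and define
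$$
\lambda_0((u,x),(v,y),w)=h(u,v,w)\;p\,\mathbf 1[\langle x,y\rangle\equiv\Theta(u,v,w)\ (\mathrm{mod}\ p)],
$$
with value zero when $(u,v,w)\notin E$. Write $\lambda_0-1=(\lambda_0-h)+(h-1)$. Apply Lemma 7 to the first term with $(u,v,w)$ fixed, and the bound on $h$ to the second with $(x,y)$ fixed. This gives $\operatorname{disc}\lambda_0\le\zeta/(2t)$. By (5), the $m$-mode function $\lambda=\lambda_0^{\otimes t}$ has discrepancy at most $e^{\zeta/2}-1\le\zeta$.

Let $\mathcal X\in\mathtt T_R^+$ be arbitrary. Then $\mathcal D=\mathcal X-\mathcal L$ belongs to $\mathtt T_{2R}$ and is at least $1$ on $S$. Let $Y$ be the average of the entrywise square $\mathcal D^2$ over the $t$ variables $j$, and put $\nu=\mathbb EY=\mathbb E\mathcal D^2$. We have $0\le\langle x,y\rangle\le d(W-1)^2<Jp$ and $0<\Theta<p$. So every point in the support of $\lambda$ extends to a point of $S$ by a choice of the variables $j$. Hence
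$$
Y\ge J^{-t}\quad\text{on the support of }\lambda. \tag{8}
$$

Write $\mathcal D=\sum_{\mathbf a}G_{\mathbf a}\prod_k g^k_{a_k}$, with at most $2R$ functions $g_a^k$ in each mode, orthonormal for the uniform average. Then $\sum_{\mathbf a}G_{\mathbf a}^2=\nu$. Let $\Gamma^k_{ab}$ be the product $g^k_ag^k_b$, averaged over $j$ if mode $k$ has such a variable. The matrix $\Gamma^k$ is pointwise positive semidefinite, $\mathbb E\operatorname{tr}\Gamma^k\le2R$, and
$$
Y=\sum_{\mathbf a,\mathbf b}G_{\mathbf a}G_{\mathbf b}\prod_k\Gamma^k_{a_kb_k}.
$$

Let $\chi_k$ be the indicator of $\operatorname{tr}\Gamma^k\le4mR$, and put $\chi=\prod_k\chi_k$. Markov's inequality gives $\mathbb E\chi\ge1/2$, so $\mathbb E\lambda\chi\ge1/2-\zeta\ge1/4$. Moreover, $|\chi_k\Gamma^k_{ab}|\le4mR$ and $\sum_{\mathbf a,\mathbf b}|G_{\mathbf a}G_{\mathbf b}|\le(2R)^m\nu$. Using (8), and then the discrepancy bound term by term, we obtain
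$$
\tfrac14J^{-t}\le\mathbb E\lambda\chi Y\le\mathbb E\chi Y+\zeta(4mR)^m(2R)^m\nu\le2\nu.
$$
Thus $\nu\ge1/(8J^t)$. Now $\mathcal X-\mathcal A=\mathcal D-\mathbf 1_S$ and $|S|/N\le D/|U|^2=o(1)$. For large $n$, it follows that
$$
e_R^+(\mathcal A)^2\ge\frac N{9J^t}. \tag{9}
$$

*Step 5: refutation.* Suppose that a polynomial-time algorithm has output in $\mathtt T_R^+$ and approximation factor less than $\frac13(r/(14J))^{t/2}$. Run it on $\mathcal A$, and reject the formula if the squared error is at least $N/(9J^t)$. By (7), no satisfiable formula is rejected. By (9), a random formula is rejected with probability $1-o(1)$. This contradicts Feige's hypothesis. Since $J\le18C_m\log R$, the theorem follows for small enough $c_m$. ∎

**Remark.** The first inequality in (3) requires a large rank regardless of running time, with no complexity assumption. In the construction above, take $m=3$, let $U$ be a single point, and put $E=U^3$, $\Theta=1$ and $Q=1$. Let $p\to\infty$.

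Lemma 7 gives $|S|/N=O(1/p)$, so $e_r(\mathcal A)=o(\sqrt N)$. The tensor $\mathcal L+1$ shows that $e_r^+(\mathcal A)\le\sqrt N$, and the proof of (9) is unchanged. Hence, for $r\ge2$, any rank $R\ge r$ at which that inequality can always be met satisfies $R\ge\exp(c\min\{\sqrt r,\varepsilon^{-2}\})$, with an absolute constant $c>0$.

## 5 Conclusion

We have given global, size-independent error guarantees for nonnegative low Tucker rank approximation. One additional rank gives a nonnegative counterpart of the HOSVD bound, and a rank depending only on $m$, $r$ and $\varepsilon$ gives a $(1+\varepsilon)$-approximation. Under Feige's hypothesis, for fixed $m\ge3$ and large $r$, the best polynomial-time factor is $r^{\Theta(m)}$ for every output rank from $r+1$ to $\exp(c_m\sqrt r)$.

The constants in Algorithm 2 are large, and we make no claim about its practical speed. It remains open to close the gap between $\exp(c\sqrt r)$ and $\exp(O(r\log r))$, and to base Theorem 3 on $\mathrm P\ne\mathrm{NP}$.
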